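# Endpoint Regularity and Superlinear Convergence of a Continuation Method for Degenerate Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Kanzow–Jiang continuation path, with regularization parameter proportional to the barrier parameter, for solvable monotone variational inequalities with $C^\infty$ data, concave constraint functions and a Slater point. If a Hölder error bound, with any exponent, holds at one accumulation point, then the path converges and is a $C^\infty$ function of a root of the parameter up to its endpoint. No analyticity, uniqueness or strict complementarity is needed. The error bound is also necessary for this property to hold for all slightly perturbed paths. It fails exactly when the residual vanishes to infinite order along a ray which is not tangent to the solution set. Under the same error bound, we obtain a globally convergent method which eventually takes one Newton step per iteration and converges Q-superlinearly. Examples show that the path can fail to converge if the error bound, infinite differentiability or monotonicity is dropped.

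**Key words.** Variational inequality problems, monotone functions, central path, error bounds, superlinear convergence.

**AMS (MOS) subject classifications.** 90C33, 90C51, 65K15, 65H20.

**Abbreviated title.** Degenerate Monotone Variational Inequalities.

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be monotone, let $g_1,\dots,g_m:\mathbb R^n\to\mathbb R$ be concave, and put $X:=\{x\mid g(x)\ge0\}$. The variational inequality problem VIP$(X,F)$ asks for a point $x^*\in X$ with

$$F(x^*)^T(x-x^*)\ge0\quad\text{for all }x\in X.$$

Kanzow and Jiang [12] approach this problem through the perturbed KKT systems

$$F(x)+\varepsilon x-\nabla g(x)^Ty=0,\qquad y_i>0,\quad y_ig_i(x)=\mu\quad(i=1,\dots,m).\tag{1}$$

Their implementation uses $\varepsilon=\alpha\mu$ with a fixed $\alpha>0$ and takes one damped Newton step per parameter update. Under linear independence and a strong second order condition, they show that the solutions of (1) converge, with error $O(\sqrt\mu+\varepsilon)$. These conditions make the solution unique. Without the second order condition, they obtain only that accumulation points exist and solve the problem. This leaves two questions for degenerate problems: when does the path have an endpoint, and how fast can Newton steps reach it?

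Convergence of central paths is known under strict complementarity [15], for linear complementarity problems [13], and for convex programs with analytic data [9, 17]; see also [14]. For linear complementarity problems, the path is analytic in $\sqrt\mu$ at $\mu=0$ [20]. For semidefinite programs it is analytic in some root of $\mu$, see [2]. The general arguments for analytic data rest on finiteness properties of analytic sets, which zero sets of $C^\infty$ maps do not have. Indeed, central paths of smooth convex programs can oscillate forever [4, 8].

As for speed, noninterior methods have good complexity bounds on symmetric cone programs [5] and converge rapidly under nonsingularity conditions [11]. For nonisolated solutions, superlinear convergence of Newton-type methods is usually derived from an error bound $\operatorname{dist}\le\text{const}\cdot(\text{residual})^\gamma$ with $\gamma=1$ [6, 23], or with $\gamma$ above a threshold such as $1/2$ [1, 18]. Extrapolation along the path goes back to [7]. It handles degenerate linear complementarity problems [21] and singular solutions of analytic equations [19], but it requires an expansion of the path at its endpoint.

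We show that monotonicity, together with an error bound, can replace analyticity. Let $F$ and $g$ be $C^\infty$, let $X$ have a Slater point, and let VIP$(X,F)$ be solvable. Write $w(\mu)=(x(\mu),y(\mu))$ for the solution of (1) with $\varepsilon=\alpha\mu$, and let $\bar w$ be any accumulation point as $\mu\downarrow0$. Our results are as follows.

1. If the KKT residual satisfies a local error bound at $\bar w$ with some exponent $\gamma>0$, then $\tau\mapsto w(\tau^q)$ extends to a $C^\infty$ curve on $[0,1]$ for some integer $q\ge1$ (Theorem 3.3).
2. Such an error bound holds if and only if all slightly perturbed paths have this property. It fails if and only if the residual vanishes to infinite order along a ray from $\bar w$ which is not tangent to the solution set (Theorem 4.1).
3. Under this error bound, a method which knows neither $\gamma$ nor $q$ converges Q-superlinearly, and eventually takes one Newton step per iteration (Theorem 5.2).

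The results also apply to the classical central path of a solvable, strictly feasible, monotone $C^\infty$ complementarity problem. The main difficulty is that an error bound controls only the distance to the solution set and says nothing about motion parallel to it.

Section 2 collects the basic estimates. Section 3 proves the regularity theorem, and Section 4 characterizes its hypothesis. The algorithm and the counterexamples are in Section 5, followed by some remarks in Section 6.

## 2 Background Material

We work with a mixed complementarity problem. Let $n\ge0$, $m\ge1$, $N:=n+m$ and $I:=\{n+1,\dots,N\}$. Write $w=(x,y)$ and $C:=\mathbb R^n\times\mathbb R^m_+$. Given $H:\mathbb R^N\to\mathbb R^N$, let $W$ be the solution set of VIP$(C,H)$. It is the zero set of the residual

$$r(w):=\Big(\sum_{j\notin I}H_j(w)^2+\sum_{i\in I}\min\{w_i,H_i(w)\}^2\Big)^{1/2}.$$

Except in Section 5.2, the following is in force.

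**2.1 Assumption.** *$H$ is $C^\infty$ on $\mathbb R^N$ and monotone on $C$, the set $W$ is nonempty, and some $\hat w\in C$ satisfies $H_i(\hat w)>0$ for all $i\in I$.*

For the problem of the introduction, take

$$H(x,y):=\big(F(x)-\nabla g(x)^Ty,\ g(x)\big).$$

Then $W$ is the set of KKT points, and the hypotheses stated there imply Assumption 2.1. The case $n=0$ is the nonlinear complementarity problem.

By monotonicity, $W$ is closed and convex, and $H(z)^T(z-u)\ge0$ for $z\in C$ and $u\in W$. On $\operatorname{int}C$ define

$$B(w):=\frac\alpha2\|x\|^2-\sum_{i\in I}\log w_i,\qquad G_\mu(w):=H(w)+\mu\nabla B(w).$$

System (1) with $\varepsilon=\alpha\mu$ reads $G_\mu(w)=0$. A subscript $x$ will denote the first $n$ components of a vector. We have

$$\nabla B(v)^T(u-v)=\alpha v_x^T(u_x-v_x)+m-\sum_{i\in I}\frac{u_i}{v_i},\tag{2}$$

and, since $H$ is monotone,

$$\frac1\mu\big(G_\mu(v)-G_\mu(w)\big)^T(v-w)\ \ge\ \alpha\|v_x-w_x\|^2+\sum_{i\in I}\frac{(v_i-w_i)^2}{v_iw_i}.\tag{3}$$

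On bounded sets, the right-hand side of (3) is at least a positive multiple of $\|v-w\|^2$.

**2.2 Lemma.** *(a) Let $Q$ be a compact convex set which meets $\operatorname{int}C$, let $\mu>0$ and $c\in\mathbb R^N$. There is exactly one $v\in Q\cap\operatorname{int}C$ such that $(G_\mu(v)-\mu c)^T(u-v)\ge0$ for all $u\in Q$.*

*(b) For $\mu\in(0,1]$, the map $G_\mu$ has a unique zero $w(\mu)$. The path $w(\cdot)$ is smooth and bounded.*

**Proof.** (a) Map $v\in Q$ to the minimizer of $u\mapsto(H(v)-\mu c)^Tu+\mu B(u)$ over $Q\cap\operatorname{int}C$. This map is continuous because $B$ is strongly convex on bounded sets. Brouwer's theorem gives a fixed point, and (3) gives uniqueness.

(b) Fix $w^*\in W$, and apply (a) with $c=0$ to a large ball $Q$ about the origin containing $w^*$ and $\hat w$. For $u\in Q\cap C$, (2) yields

$$H(u)^T(v-u)\le H(v)^T(v-u)\le\mu\big(m+\alpha v_x^T(u_x-v_x)\big).$$

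The choice $u=w^*$ bounds $v_x$, as in [12, Lemma 3.10]. The choice $u=\hat w$ then bounds the other components. These bounds depend neither on $\mu\le1$ nor on the radius. For a large radius, $v$ is therefore interior to $Q$, and $G_\mu(v)=0$. Uniqueness follows from (3). The Jacobian $G_\mu'$ is positive definite, so the implicit function theorem gives smoothness. □

By (3) and the boundedness of the path, there is a $\kappa>0$ such that

$$\frac1\mu G_\mu(v)^T(v-w(\mu))\ge\frac{2\kappa\|v-w(\mu)\|^2}{1+\|v-w(\mu)\|}\qquad(v\in\operatorname{int}C,\ 0<\mu\le1).\tag{4}$$

Let $\|c\|<\kappa$ and apply Lemma 2.2(a) to the unit ball about $w(\mu)$. By (4), the resulting point $w_c(\mu)$ satisfies

$$\kappa\|w_c(\mu)-w(\mu)\|^2\le c^T(w_c(\mu)-w(\mu)).\tag{5}$$

It is thus interior to the ball, and $G_\mu(w_c(\mu))=\mu c$. We call $w_c$ a *perturbed path*. In (1), the perturbation moves the centre of the regularization and shifts the constraints by $O(\mu)$.

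Below, $a\le O(b)$ denotes a one-sided estimate.

**2.3 Lemma.** *The following hold uniformly on bounded subsets of $C$.*

*(a) $H(z)^T(u-z)\le O(r(u))$.*

*(b) If $u$ is a convex combination of points with residual at most $\eta$, then $r(u)=O(\sqrt\eta)$.*

**Proof.** (a) By monotonicity it suffices to bound each term of $H(u)^T(u-z)$. Either $|H_j(u)|\le r(u)$, or else $j\in I$, $H_j(u)>0$ and $u_j-z_j\le u_j\le r(u)$.

(b) By (a) and linearity in $u$, we have $H(z)^T(u-z)\le O(\eta)$ for bounded $z\in C$. Let $u+d$ be the projection of $u-H(u)$ onto $C$. Then $\|d\|=r(u)$ and $H(u)^Td\le-\|d\|^2$. Since $H$ is Lipschitz on bounded sets, the point $z=u+td$, with a small fixed $t>0$, satisfies $H(z)^T(u-z)\ge t\|d\|^2/2$. □

A solution $\bar w$ is *maximally complementary* if each of the functions $w_i$ and $H_i(w)$, $i\in I$, which vanishes at $\bar w$ vanishes on all of $W$. A family of points $v=v(\mu)\in\operatorname{int}C$ is *nearly central* if $v=O(1)$ and $G_\mu(v)=O(\mu)$ as $\mu\downarrow0$. Every perturbed path is nearly central. The next lemma uses a classical argument, compare [10, 15].

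**2.4 Lemma.** *Let $v$ be nearly central, let $u=u(\mu)$ range over a bounded subset of $C$, and let $i\in I$.*

*(a) $\mu/v_i=H_i(v)+O(\mu)=O(1)$, and $r(v)=O(\sqrt\mu)$.*

*(b) $H(u)^T(v-u)\le H(v)^T(v-u)\le O(\mu)$.*

*(c) If $r(u)=O(\mu)$, then $u_i=O(v_i)$ and $H_i(u)=O(\mu/v_i)$.*

*(d) Every accumulation point of $v$ is a maximally complementary solution.*

**Proof.** Part (a) follows from the definition and $\min\{v_i,\mu/v_i\}\le\sqrt\mu$. By (2),

$$H(u)^T(v-u)\le H(v)^T(v-u)=O(\mu)-\mu\sum_{i\in I}u_i/v_i,$$

which proves (b). The left-hand side equals $\sum_{i\in I}\max\{H_i(u),0\}v_i+O(r(u))$, and $H_i(u)\ge-r(u)$. This gives (c). Part (d) follows from (a) and from (c) with a fixed $u\in W$. □

**2.5 Definition.** Let $\bar w\in W$. A *Hölder error bound* holds at $\bar w$ if, for some $\gamma\in(0,1]$,

$$\operatorname{dist}(w,W)=O(r(w)^\gamma)\quad\text{for }w\in C\text{ near }\bar w.$$

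A function of $t$ is *flat* if it is $O(t^k)$ as $t\downarrow0$ for every $k$. A vector $e$ is a *flat direction* at $\bar w$ if $\bar w+te\in C$ for small $t>0$ and $r(\bar w+te)$ is flat.

For a given $\bar w\in W$, we write $J:=\{i\in I\mid\bar w_i=0\}$ and denote by $\mathcal T$ the tangent cone of $W$ at $\bar w$.

**2.6 Lemma.** *Let $\bar w\in W$.*

*(a) If a Hölder error bound holds at $\bar w$, then all flat directions belong to $\mathcal T$.*

*(b) Let $e$ be a flat direction with $e_J=0$. Suppose that $H_i(\bar w+te)$ is flat for each $i\in J$ with $H_i(\bar w)=0$. Then $-e$ is a flat direction.*

*(c) If $\bar w$ is maximally complementary and all flat directions belong to $\mathcal T$, then $\bar w$ lies in the relative interior of $W$.*

**Proof.** (a) For a flat direction $e$, the error bound gives $\operatorname{dist}(\bar w+te,W)=o(t)$.

(b) For $j\notin J$, the $j$th component of the residual equals $H_j$ near $\bar w$. Hence the Taylor series of $H_j(\bar w+te)$ vanishes, and $H_j(\bar w-te)$ is flat. For $i\in J$, the component is $\min\{0,H_i(\bar w-te)\}$, which is zero or flat.

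(c) For $u\in W$, the direction $e=u-\bar w$ satisfies the hypotheses of (b). Hence $\bar w-u\in\mathcal T$. Thus $\mathcal T$ is a subspace, which is equivalent to the assertion. □

We shall use two facts from real algebraic geometry [3].

**(R1)** If a semialgebraic subset of $\mathbb R^N\times\mathbb R$ has finite fibres over the last variable $\mu$, then over some interval $(0,\mu_1)$ it is a finite disjoint union of graphs of continuous semialgebraic maps. Each bounded such map is, near $0$, a convergent power series in $\mu^{1/q}$ for some integer $q\ge1$.

**(R2)** If polynomials $p_1,\dots,p_l$ have a nonempty common zero set $E$, then on each compact set $\operatorname{dist}(e,E)=O(\max_j|p_j(e)|^\theta)$ for some $\theta>0$. This is the Łojasiewicz inequality.

## 3 The Continuation Path

We first show that convergence at a power rate implies smoothness in a root of $\mu$. We need this also for paths confined to an affine subspace. The last step of the proof is the rescaling used in Tougeron's implicit function theorem [22].

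**3.1 Lemma.** *Let $L$ be a subspace, $\bar w\in C$, $c\in\mathbb R^N$ and $\delta\in(0,1]$. Suppose that, for all small $\mu>0$,*

$$v(\mu)\in(\bar w+L^\perp)\cap\operatorname{int}C,\qquad s(\mu):=G_\mu(v(\mu))-\mu c\in L,$$

*and that $\|v(\mu)-\bar w\|+\|s(\mu)\|=O(\mu^\delta)$. Then, for some integer $q\ge1$, the maps $v(\tau^q)$ and $s(\tau^q)$ have $C^\infty$ extensions to $\tau=0$.*

**Proof.** Decompose $\zeta\in\mathbb R^N$ as $\zeta=u+s$ with $u\in L^\perp$ and $s\in L$. Put $v=\bar w+u$ and

$$\Psi(\zeta,\mu):=D(v)\big(G_\mu(v)-\mu c-s\big),\qquad D(v):=\operatorname{diag}(1,\dots,1,v_{n+1},\dots,v_N).$$

The factor $D(v)$ clears the denominators, so $\Psi$ extends to a $C^\infty$ map on $\mathbb R^{N+1}$. It vanishes along $\zeta(\mu):=v(\mu)-\bar w+s(\mu)$.

Along this curve, $\mu/v_i=H_i(v)-\mu c_i-s_i$ is bounded. Hence $D(v)^{-1}$ and $A:=G_\mu'(v)$ are $O(\mu^{-1})$. The derivative $\partial_\zeta\Psi$ maps $\dot u+\dot s$ to $D(v)(A\dot u-\dot s)$. If $A\dot u-\dot s=b$, then

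$$b^T\dot u=\dot u^TA\dot u\ge\text{const}\cdot\mu\|\dot u\|^2.$$

Thus $\dot u=O(\mu^{-1}\|b\|)$ and $\dot s=O(\mu^{-2}\|b\|)$, and so

$$\partial_\zeta\Psi(\zeta(\mu),\mu)^{-1}=O(\mu^{-3}).\tag{6}$$

By (3), the two inclusions in the hypothesis determine $v(\mu)$ uniquely. The implicit function theorem therefore shows that $\zeta(\mu)$ is continuous.

Let $\Pi$ be the Taylor polynomial of $\Psi$ at the origin, of degree at least $10/\delta$. Along the curve, both $\Pi$ and $\partial_\zeta\Pi-\partial_\zeta\Psi$ are $O(\mu^{10})$. By (6) and the contraction principle, for small $\mu$ the map $\Pi(\cdot,\mu)$ has exactly one zero $\tilde\zeta(\mu)$ within distance $\mu^4$ of $\zeta(\mu)$. This zero is nonsingular and satisfies

$$\tilde\zeta(\mu)-\zeta(\mu)=O(\mu^7).$$

By local uniqueness it depends continuously on $\mu$. The nonsingular zeros of $\Pi(\cdot,\mu)$ form a semialgebraic set with finite fibres, so $\tilde\zeta$ is one of the maps in (R1). Hence $\pi(\tau):=\tilde\zeta(\tau^q)$ extends analytically to $\tau=0$ for some $q$.

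Define the smooth functions

$$\Psi_0(\tau):=\Psi(\pi(\tau),\tau^q),\qquad M(\tau):=\partial_\zeta\Psi(\pi(\tau),\tau^q).$$

As $\tau\downarrow0$, we have $\Psi_0=O(\tau^{7q})$ and $M^{-1}=O(\tau^{-3q})$. In particular, $\det M$ is not flat. A smooth function divided by a power of $\tau$ is smooth at $0$ if the quotient stays bounded as $\tau\downarrow0$. By Cramer's rule, $\Gamma(\tau):=\tau^{3q}M(\tau)^{-1}$ is therefore smooth at $0$. So is $\tau^{-6q}\Psi_0(\tau)$, which vanishes there.

Substitute $\zeta=\pi(\tau)+\tau^{3q}\xi$. Taylor's formula gives

$$\Psi(\zeta,\tau^q)=\Psi_0(\tau)+\tau^{3q}M(\tau)\xi+\tau^{6q}\Theta(\xi,\tau),$$

where $\Theta$ is smooth and $O(\|\xi\|^2)$. For small $\tau>0$, the equation $\Psi=0$ is thus equivalent to

$$\xi+\Gamma(\tau)\big(\tau^{-6q}\Psi_0(\tau)+\Theta(\xi,\tau)\big)=0.$$

The implicit function theorem at $(0,0)$ gives a locally unique smooth solution $\xi(\tau)$. The given curve corresponds to a solution with $\xi=O(\tau^{4q})$, so the two coincide. □

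The next lemma compares two points between which $H$ has almost no strict monotonicity. It shows that $H$ has almost the same component at both points in any direction parallel to the solution set.

**3.2 Lemma.** *For every $\delta\in(0,1]$ there is a $\beta>0$ with the following property. Let $\bar w\in W$, and let $\mu\downarrow0$ along a sequence. Let $w,v\in C$, $h\in\mathbb R^N$ and $\eta\ge\mu^\delta$ depend on $\mu$, with $\eta\to0$. Put $d:=v-w$ and assume:*

*(i) $\|w-\bar w\|+\|v-\bar w\|=O(\mu^\delta)$ and $H(w)^T(w-\bar w)\le O(\mu)$;*

*(ii) $d_i=O(\eta w_i)$ for $i\in I$, and $|H(w)^Td|+|H(v)^Td|=O(\eta\mu)$;*

*(iii) $h=O(1)$, $\bar w\pm h\in C$ and $r(\bar w\pm h)=O(\mu)$.*

*Then $h^T(H(v)-H(w))=O(\eta^\beta\mu)$.*

**Proof.** Choose an integer $K\ge4/\delta$, and put $\beta:=1/(K+1)$ and $T:=\eta^{-\beta}\le\mu^{-\delta/2}$. Consider the long segment

$$z(t):=w+td,\qquad|t|\le T.$$

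For small $\mu$ it lies in $C$, because $T\eta\to0$. It also lies within $O(\mu^{\delta/2})$ of $\bar w$, where $H$ differs by $O(\mu^2)$ from its Taylor polynomial of degree $K$ at $\bar w$. By equivalence of norms, every univariate polynomial $p$ of degree at most $K$ satisfies, for all $S\ge1$,

$$\max_{|t|\le S}|p|\le c_KS^K\max_{[0,1]}|p|,\qquad|p(1)-p(0)|\le\frac{c_K}{S}\max_{|t|\le S}|p|.\tag{7}$$

The function $\psi(t):=H(z(t))^Td$ is nondecreasing, so it is $O(\eta\mu)$ on $[0,1]$ by (ii). Since $\mu^2\le\eta\mu$, the first inequality in (7) gives

$$\psi(t)=O(T^K\eta\mu)=O(\mu/T)\qquad(|t|\le T).\tag{8}$$

Put $a:=w-\bar w$. For $t\in[0,1]$, the number $H(\bar w+ta)^Ta$ lies between $H(\bar w)^Ta\ge0$ and $H(w)^Ta\le O(\mu)$. Applying (7) with $S=2$, we obtain $H(w+a)^Ta=O(\mu)$. Also, $w+a\in C$ for small $\mu$.

Now let $\theta(t):=H(z(t))^T(z(t)-\bar w)\ge0$. Monotonicity between $z(t)$ and $w+a$ gives

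$$\theta(t)-2t\psi(t)=H(z(t))^T(a-td)\le H(w+a)^T(a-td).$$

We add this inequality for $t$ and $-t$ and use (8):

$$\theta(t)+\theta(-t)\le2H(w+a)^Ta+2t\big(\psi(t)-\psi(-t)\big)=O(\mu).$$

Hence $\theta=O(\mu)$ on $[-T,T]$. Lemma 2.3(a) with $u=\bar w\pm h$ now yields

$$|h^TH(z(t))|\le\theta(t)+O(\mu)=O(\mu)\qquad(|t|\le T).$$

By the second inequality in (7), $h^T(H(v)-H(w))=O(\mu/T)+O(\mu^2)=O(\eta^\beta\mu)$. □

We can now prove the main result.

**3.3 Theorem.** *Let Assumption 2.1 hold and let $\|c\|<\kappa$; in particular, $c=0$ is allowed. Suppose that a Hölder error bound holds at some accumulation point $\bar w$ of $w_c(\mu)$ as $\mu\downarrow0$. Then $w_c(\mu)\to\bar w$, the point $\bar w$ lies in the relative interior of $W$, and there is an integer $q\ge1$ such that $\tau\mapsto w_c(\tau^q)$ extends to a $C^\infty$ map on $[0,1]$.*

**Proof.** By Lemmas 2.4(d) and 2.6, $\bar w$ is maximally complementary and lies in the relative interior of $W$. Let $L$ be the subspace parallel to the affine hull of $W$, and let $P$ be the orthogonal projector onto $L$. Every $p\in L$ has $p_J=0$. Hence $P$ annihilates the singular terms of $\nabla B$, and $P\nabla B$ extends continuously to $\bar w$.

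Choose $\rho>0$ such that $\rho<\bar w_i$ for $i\in I\setminus J$, and $\bar w+p\in W$ for all $p\in L$ with $\|p\|\le\rho$. For these $p$ and all $z\in C$ we have $H(z)^T(z-\bar w-p)\ge0$. Therefore

$$\rho\|PH(z)\|\le H(z)^T(z-\bar w)\qquad(z\in C).\tag{9}$$

Let $\gamma$ be the exponent of the error bound and put $\delta:=\gamma/2$.

*Step 1: a path in the transversal slice.* Let

$$Q:=\{\bar w+u\mid u\in L^\perp,\ \|u\|\le\rho\}.$$

This set meets $\operatorname{int}C$, since the coordinate vectors with indices in $J$ belong to $L^\perp$. Let $v=v(\mu)$ be the point given by Lemma 2.2(a). By (2),

$$H(v)^T(v-u)\le O(\mu)\qquad(u\in Q\cap C).\tag{10}$$

Hence every accumulation point of $v(\mu)$ solves VIP$(Q\cap C,H)$.

We claim that $\bar w$ is the only solution of this problem. Its solution set is convex and contains $\bar w$. If the claim failed, there would be a solution $v^0$ with $0<\|v^0-\bar w\|<\rho$. Then $H(v^0)^T(v^0-\bar w)\le0$, so $PH(v^0)=0$ by (9). For $z\in C$ near $v^0$, the point $z-P(z-v^0)$ lies in $Q\cap C$, and consequently $H(v^0)^T(z-v^0)\ge0$. Thus $v^0\in W\subset\bar w+L$, a contradiction.

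It follows that $v(\mu)\to\bar w$. For small $\mu$ the ball constraint is inactive, so

$$G_\mu(v(\mu))=\mu\big(c+R(\mu)\big)\quad\text{with }R(\mu)\in L.\tag{11}$$

By (9) and (10), $PH(v)=O(\mu)$. Hence $R(\mu)$ is bounded, and $v$ is nearly central. Lemma 2.4(a) and the error bound give

$$\|v(\mu)-\bar w\|=\operatorname{dist}(v(\mu),W)=O(\mu^\delta).$$

Lemma 3.1 now applies with $s=\mu R$. Since $R$ is bounded, there are an integer $q_1\ge1$ and a vector $R_0\in L$ such that

$$R(\mu)=R_0+O(\mu^{1/q_1}).\tag{12}$$

In Steps 2 and 3 we prove that $R_0=0$. There, $\mu$ runs through a sequence along which $w:=w_c(\mu)\to\bar w$. Write

$$w=\bar w+p_\mu+a,\qquad v=\bar w+b,\qquad p_\mu\in L,\quad a,b\in L^\perp.$$

Then $a,b=O(\mu^\delta)$ by the error bound, while $p_\mu\to0$ at an unknown rate.

*Step 2: moving $w$ into the slice.* Put $\tilde w:=\bar w+a$. We claim that $\Delta:=H(w)-H(\tilde w)$ satisfies

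$$P\Delta=o(\mu),\qquad a^T\Delta=o(\mu),\qquad b^T\Delta=o(\mu).\tag{13}$$

For $(p,\xi)\in L\times\mathbb R^2$, define

$$\hat H_\mu(p,\xi):=\frac1\mu\big(PH(z),\,a^TH(z),\,b^TH(z)\big),\qquad z:=\bar w+p+\xi_1a+\xi_2b.$$

Let $\Sigma_\mu$ be the convex hull of the points $(p,0,0)$ with $\|p\|\le\rho$ and the two points $(p_\mu,1,0)$ and $(0,0,1)$. These generators correspond to solutions, to $w$ and to $v$, respectively. Hence $\Sigma_\mu$ corresponds to a bounded subset of $C$. By Lemma 2.4(b) and linearity in $\zeta'$,

$$\hat H_\mu(\zeta)^T(\zeta'-\zeta)\le O(1)\qquad(\zeta,\zeta'\in\Sigma_\mu).$$

For small $\mu$, the sets $\Sigma_\mu$ contain a fixed ball about $(0,\frac13,\frac13)$. The maps $\hat H_\mu$ are therefore uniformly bounded on the concentric ball of half the radius. In particular, they are uniformly bounded on a fixed product $U\times V$, where $U$ is a ball about $0$ in $L$ and $V$ is an open disc.

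Expand $H(z)$ about the point $\bar w+p$ to an order $K\ge2/\delta$. This gives $\hat H_\mu=\Pi_\mu+o(1)$, uniformly for $p\in U$ and bounded $\xi$. Each component of $\Pi_\mu$ lies in the space $\mathcal E$ of functions on $U\times\mathbb R^2$ spanned by

$$(p,\xi)\mapsto\partial^\nu H_j(\bar w+p)\,\xi^\lambda,\qquad1\le j\le N,\quad|\nu|,|\lambda|\le K.$$

This space consists of continuous functions, has finite dimension, and does not depend on $\mu$. Its members are polynomials in $\xi$, so the supremum of the absolute value over $U\times V$ is a norm on it. Thus the coordinates of $\Pi_\mu$ in a fixed basis of $\mathcal E$ are bounded, and the family $\Pi_\mu$ is equicontinuous at $(0,1,0)$. Since $p_\mu\to0$, we get

$$\hat H_\mu(p_\mu,1,0)-\hat H_\mu(0,1,0)\to0,$$

which is (13).

*Step 3: $R_0=0$.* By (3) and (11),

$$\sum_{i\in I}\frac{(v_i-w_i)^2}{v_iw_i}\le R(\mu)^T(v-w)\to0,$$

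so $v_i/w_i\to1$ for $i\in I$. We have $\tilde w_J=w_J$, and $\tilde w\in C$ for small $\mu$. Put $d:=v-\tilde w=b-a$. Then $d\to0$, and for $i\in I$ the quotients $d_i/\tilde w_i$, $d_i/w_i$ and $d_i/v_i$ tend to zero. The identities

$$H(w)=\mu\big(c-\nabla B(w)\big),\qquad H(v)=\mu\big(c+R-\nabla B(v)\big)$$

show that $H(w)^Td$ and $H(v)^Td$ are $o(\mu)$. Since $a_J=w_J$, they also give $H(w)^Ta=O(\mu)$. By (13), the estimates for $H(w)$ remain true for $H(\tilde w)$.

Lemma 3.2 therefore applies to the pair $\tilde w,v$, with a suitable $\eta\to0$ and any fixed $h\in L$ with $\|h\|\le\rho$. It yields $P(H(v)-H(\tilde w))=o(\mu)$. Using (13) once more, we obtain

$$R(\mu)=\frac1\mu P\big(H(v)-H(w)\big)+P\big(\nabla B(v)-\nabla B(w)\big)\to0$$

along the sequence. Hence $R_0=0$.

*Step 4: conclusion.* By (12), we now have $R(\mu)=O(\mu^{1/q_1})$ for all small $\mu$. Inequality (3) and (11) give $\|w_c(\mu)-v(\mu)\|=O(\|R(\mu)\|)$. Thus $w_c(\mu)$ converges to $\bar w$ at a power rate. Lemma 3.1 with the subspace $\{0\}$ completes the proof. □

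**3.4 Corollary.** *Under the assumptions of Theorem 3.3 with $c=0$, the path has finite length, and there are a vector $\bar d\ne0$ and a rational number $\vartheta\in(0,1]$ such that*

$$w(\mu)=\bar w+\mu^\vartheta\bar d+o(\mu^\vartheta).$$

**Proof.** A smooth curve on $[0,1]$ has finite length. For $i\in I$, the function $w_iH_i(w)$ vanishes at $\bar w$ and equals $\mu$ at $w(\mu)$. Hence $\mu=O(\|w(\mu)-\bar w\|)$. The Taylor series of $w(\tau^q)-\bar w$ thus has a nonzero term of order at most $q$. □

## 4 A Characterization of the Local Error Bound

We now show that the hypothesis of Theorem 3.3 can be tested on straight lines, and that it is necessary if the conclusion is to survive small perturbations. The first statement is analogous to the fact that the finite type of a convex domain is detected by lines [16].

**4.1 Theorem.** *Let Assumption 2.1 hold, and let $\bar w$ be an accumulation point of $w(\mu)$ as $\mu\downarrow0$. The following are equivalent.*

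*(a) Every flat direction at $\bar w$ is tangent to $W$.*

*(b) A Hölder error bound holds at $\bar w$.*

*(c) For every sufficiently small $c$ there is an integer $q\ge1$ such that $w_c(\tau^q)$ extends to a $C^\infty$ map on $[0,1]$.*

*(d) For every sufficiently small $c$ there are $\bar w_c$ and $\delta>0$ such that $w_c(\mu)=\bar w_c+O(\mu^\delta)$.*

**Proof.** (a) ⇒ (b). By Lemmas 2.4(d) and 2.6(c), $\bar w$ lies in the relative interior of $W$. Thus $\mathcal T$ is the subspace $L$ parallel to $W$. If (b) fails, there are points $u^k\in C$ with

$$u^k\to\bar w,\qquad d_k:=\operatorname{dist}(u^k,W)>0,\qquad r(u^k)\le d_k^{\,k}.$$

For large $k$, write $u^k=\bar w+p^k+d_ke^k$ with $p^k\in L$ and a unit vector $e^k\in L^\perp$. Call a sequence *negligible* if it is $O(d_k^M)$ for every $M$.

For $0\le t\le d_k/2$, the point $\bar w+te^k$ is a convex combination of $u^k$ and the solutions $\bar w$ and $\bar w-p^k$. By Lemma 2.3(b),

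$$\max_{0\le t\le d_k/2}r(\bar w+te^k)\quad\text{is negligible.}\tag{14}$$

Let $\phi$ be one of the functions $H_j$ $(1\le j\le N)$ or $w_i$ $(i\in I)$. Denote by $\phi^{[l]}(e)$ the coefficient of $t^l$ in the Taylor series of $\phi(\bar w+te)$. It is a polynomial in $e$. After passing to a subsequence finitely many times, we find an $M\ge1$ such that each $\phi$ is of one of two types.

* *Type 1:* $\phi^{[l]}(e^k)$ is negligible for every $l\ge0$.
* *Type 2:* for some $l_\phi\ge0$, the coefficients of order $l<l_\phi$ are negligible, and $|\phi^{[l_\phi]}(e^k)|\ge d_k^M$ for all $k$.

Put $t_k:=d_k^{M+1}$. For a function of type 2,

$$\phi(\bar w+t_ke^k)=\phi^{[l_\phi]}(e^k)\,t_k^{l_\phi}\,(1+o(1)),$$

and the modulus of this number is at least a fixed power of $d_k$. Comparison with (14) gives three conclusions. Every $H_j$ with $j\notin I$ is of type 1. For each $i\in I$, at least one of $w_i$ and $H_i$ is of type 1. Every function of type 2 has $\phi^{[l_\phi]}(e^k)>0$ for large $k$.

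Let $E$ be the common zero set of all $\phi^{[l]}$ with $\phi$ of type 1, and all $\phi^{[l]}$ with $\phi$ of type 2 and $l<l_\phi$. It contains the accumulation points of $e^k$, so it is nonempty. By Hilbert's basis theorem, finitely many of these polynomials define $E$. By (R2), there are $\tilde e^k\in E$ such that $\tilde e^k-e^k$ is negligible.

Fix a large $k$ and put $e:=\tilde e^k$. Then $e\notin L$, and $\phi^{[l_\phi]}(e)>0$ for all functions of type 2. Along $\bar w+te$, the functions of type 1 are flat, and those of type 2 are positive for small $t>0$. A coordinate $w_i$ of type 1 vanishes identically there, because it is affine. Hence $e$ is a flat direction outside $\mathcal T$, contrary to (a).

(b) ⇒ (c). The error bound holds at every solution near $\bar w$. By (5), $w_c$ has an accumulation point within $\|c\|/\kappa$ of $\bar w$. Now apply Theorem 3.3.

(c) ⇒ (d) is immediate.

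(d) ⇒ (a). Suppose that $e\notin\mathcal T$ is a flat direction. By separation, there is an arbitrarily small $c$ with

$$c^Te>0,\qquad c^T(u-\bar w)\le0\quad(u\in W).$$

Put $w:=w(\mu)$ and $v:=w_c(\mu)$. Both converge to solutions, and the limit of $w$ is $\bar w$. Passing to the limit in (5) shows that the limit of $v$ is also $\bar w$. Thus both paths equal $\bar w+O(\mu^\delta)$ for some $\delta\in(0,1]$.

We first show that $-e$ is flat. Fix any $\lambda>0$ and let $u:=\bar w+\mu^\lambda e$. Then $r(u)=O(\mu)$. For $i\in J$, Lemma 2.4(c) gives $\mu^\lambda e_i=O(\mu^\delta)$. If in addition $H_i(\bar w)=0$, it gives

$$H_i(\bar w+\mu^\lambda e)=O(\mu/w_i)=O(H_i(w))=O(\mu^\delta).$$

Since $\lambda$ is arbitrary, $e_J=0$ and these functions $H_i(\bar w+te)$ are flat. By Lemma 2.6(b), $-e$ is a flat direction.

Let $d:=v-w$ and $\eta:=\mu^{\delta/2}$. By (3),

$$\sum_{i\in I}\frac{d_i^2}{v_iw_i}\le c^Td=O(\eta^2).$$

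Hence $d_i/w_i$ and $d_i/v_i$ are $O(\eta)$. The path equations then show that $H(w)^Td$ and $H(v)^Td$ are $O(\eta\mu)$. Together with Lemma 2.4(b), this verifies (i) and (ii) of Lemma 3.2. Condition (iii) holds for $h:=\mu^\lambda e$, since both $e$ and $-e$ are flat. Taking $0<\lambda<\beta\delta/2$, we obtain

$$e^T(H(v)-H(w))=o(\mu).$$

On the other hand, $e_J=0$ implies

$$\frac1\mu e^T(H(v)-H(w))=c^Te-e^T\big(\nabla B(v)-\nabla B(w)\big)\to c^Te>0.$$

This contradiction proves (a). □

Condition (a) holds whenever each function $H_j(\bar w+te)$ is either not flat or zero for all small $t>0$. In that case, a flat residual vanishes for small $t>0$. In particular, the condition always holds for analytic data.

## 5 Algorithm and Examples

### 5.1 Algorithm

We use the smoothing function of [12],

$$\varphi_\mu(a,b):=a+b-\sqrt{(a-b)^2+4\mu}.$$

Define $\Phi_\mu:\mathbb R^N\to\mathbb R^N$ by

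$$\Phi_\mu(w)_j:=H_j(w)+\alpha\mu w_j\quad(j\notin I),\qquad\Phi_\mu(w)_i:=\varphi_\mu(w_i,H_i(w))\quad(i\in I).$$

This is the operator of [12] with the slack variables eliminated. Its only zero is $w(\mu)$.

Call $w$ *acceptable for* $\mu$ if $w\in\operatorname{int}C$ and $\|G_\mu(w)\|\le\mu^{16}$. By (4), acceptable points satisfy

$$\|w-w(\mu)\|=O(\mu^{15})\qquad(\mu\downarrow0).\tag{15}$$

An acceptable point can be found from any point of $\operatorname{int}C$ by the following *safeguard*. For $\lambda=1,\frac12,\frac14,\dots$, apply Newton's method to $G_\mu(w)+\lambda w=0$, with Armijo backtracking on the squared norm inside $\operatorname{int}C$, until $\|G_\mu(w)+\lambda w\|\le\lambda$. Stop when the resulting point is acceptable.

The safeguard is finite. Indeed, the regularized map is strongly monotone with modulus $\lambda$, its Jacobian is nonsingular, and the level sets of its norm are compact subsets of $\operatorname{int}C$. The damped Newton iterates therefore converge to its zero $w^\lambda$. Monotonicity gives $\|w^\lambda\|\le\|w(\mu)\|$. At the end of an inner loop we have $\|w-w^\lambda\|\le1$, and hence $\|G_\mu(w)\|\le\lambda(\|w(\mu)\|+2)$.

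The algorithm guesses the integer $q$ from the list

$$1,\ \ 1,2,\ \ 1,2,3,\ \ \dots,$$

in which every positive integer occurs infinitely often. The repetitions are needed because a correct guess may be rejected while $\mu$ is still too large.

**5.1 Algorithm.**

**(S.0)** Put $\mu_0:=1/2$ and compute an acceptable $w^0$ by the safeguard. Let $q$ be the first entry of the list. Set $k:=0$ and $l:=0$.

**(S.1)** Put $K:=15q$, $\sigma:=(3/2)^{1/K}$ and $\mu_{k+1}:=\mu_k^\sigma$.

**(S.2)** If $l<K$, compute a point $w^{k+1}$ acceptable for $\mu_{k+1}$ by the safeguard, and go to (S.4).

**(S.3)** Let $\pi$ be the vector polynomial of degree less than $K$ with $\pi(\mu_j^{1/q})=w^j$ for $k-K<j\le k$. Take one full Newton step for $\Phi_{\mu_{k+1}}$ from $\pi(\mu_{k+1}^{1/q})$. If the step is defined and its result is acceptable for $\mu_{k+1}$, call the result $w^{k+1}$. Otherwise compute $w^{k+1}$ by the safeguard, replace $q$ by the next entry of the list, and set $l:=-1$.

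**(S.4)** Increase $k$ and $l$ by one, and go to (S.1).

**5.2 Theorem.** *Under Assumption 2.1, Algorithm 5.1 is well defined, its iterates are bounded, and all their accumulation points belong to $W$.*

*Suppose in addition that the equivalent conditions of Theorem 4.1 hold. Then the safeguard is called only finitely often, so that eventually each iteration takes exactly one Newton step. Moreover, $w^k\to\bar w$, and for the final value $\sigma>1$,*

$$\|w^{k+1}-\bar w\|=O(\|w^k-\bar w\|^\sigma).$$

*In particular, a point within distance $\theta$ of $\bar w$ is found after $O(\log\log(1/\theta))$ Newton steps as $\theta\downarrow0$. The constant depends on the problem and the starting point.*

**Proof.** Call the iterations belonging to one entry of the list a *run*. A run lasts at least $K$ iterations, so it raises $\mu$ to a power of at least $3/2$. Hence $\mu_k\to0$. The first assertion follows from (15) and Lemma 2.4(d).

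Now let $q$ be an integer for which $w(\tau^q)$ is smooth on $[0,1]$. We show that a run with this guess never ends if it starts at a sufficiently small parameter.

Consider step (S.3) of such a run, and write $\mu:=\mu_{k+1}$ and $\tau_j:=\mu_j^{1/q}$. All interpolation nodes satisfy $\mu_j\le\mu^{2/3}$, and we may assume that $\tau_{j+1}\le\tau_j/2$. For exact data $w(\mu_j)$, the interpolation error at $\tau_{k+1}$ is

$$O\Big(\prod_{j=k-K+1}^k\tau_j\Big)=O\big(\mu^{2K/(3q)}\big)=O(\mu^{10}).$$

Each factor $(\tau_{k+1}-\tau_i)/(\tau_j-\tau_i)$ in the Lagrange weights has modulus at most $2$. By (15), the errors in the data are $O(\mu_j^{15})=O(\mu^{10})$. Therefore

$$\|\pi(\tau_{k+1})-w(\mu)\|=O(\mu^{10}).$$

At $w=w(\mu)$, differentiation gives $\Phi_\mu'(w)=\tilde D\,G_\mu'(w)$. Here $\tilde D$ is diagonal, with entries $1$ for $j\notin I$ and $2w_i^2/(w_i^2+\mu)$ for $i\in I$. Since $\mu/w_i=O(1)$, we have $\tilde D^{-1}=O(\mu^{-1})$. Monotonicity gives $G_\mu'(w)^{-1}=O(\mu^{-1})$. Thus $\Phi_\mu'(w(\mu))^{-1}=O(\mu^{-2})$.

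On bounded sets, the second derivatives of $\Phi_\mu$ are $O(\mu^{-1/2})$. For small $\mu$ the Newton step is therefore defined, and its result $w^+$ satisfies

$$\|w^+-w(\mu)\|=O(\mu^{-5/2}\mu^{20})=O(\mu^{35/2}).$$

The ball of radius $\mu^2$ about $w(\mu)$ lies in $\operatorname{int}C$ for small $\mu$, and $G_\mu'=O(\mu^{-1})$ on it. Hence $\|G_\mu(w^+)\|=O(\mu^{33/2})$, so $w^+$ is acceptable. This proves the claim.

If there were infinitely many runs, this guess would recur at arbitrarily small parameters, and one of its runs would never end. Hence there is a last run, possibly with another guess. After its first $K$ iterations the safeguard is no longer used.

Finally, (15) and Corollary 3.4 give

$$\|w^k-\bar w\|=(\|\bar d\|+o(1))\,\mu_k^\vartheta.$$

Since $\mu_{k+1}=\mu_k^\sigma$ in the last run, the remaining assertions follow. □

### 5.2 Paths which do not converge

In the examples, $x=(s,t)\in\mathbb R^2$, $\alpha=1$, and the only constraint is $g(x)=t\ge0$. The linear independence constraint qualification thus holds everywhere. For oscillating central paths without regularization, see [4, 8].

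**5.3 Proposition.** *There are convex functions $f:\mathbb R^2\to\mathbb R$ for which VIP$(X,\nabla f)$ has a nonempty compact solution set, but $x(\mu)$ does not converge. One can require either of the following.*

*(a) The function $f$ is $C^\infty$.*

*(b) For a prescribed integer $l\ge1$, the map $\nabla f$ is $C^l$, and a Hölder error bound with exponent $1/(l+1)$ holds at every accumulation point of $w(\mu)$.*

**Proof.** Let $\chi$ be a convex $C^\infty$ function with $\chi=0$ on $(-\infty,0]$, $\chi>0$ on $(0,\infty)$, and $\chi'=1$ on $[1,\infty)$. Put

$$f(s,t):=\sum_{j\ge1}\omega_j\,\chi\big(4^jt-2-(-1)^js\big),$$

where $\omega_j:=8^{-j^2}$ in case (a) and $\omega_j:=4^{-(l+2)j}$ in case (b). The derivatives of order $\nu\ge1$ of the $j$th term are $O(\omega_j4^{\nu j})$. Hence $f$ is convex and has the stated smoothness. In both cases $\omega_{j+1}\le\omega_j/8$.

The KKT points are $(s,0,0)$ with $|s|\le2$. The proofs of Lemmas 2.2 and 2.4 show, already for $C^1$ data, that the path exists, is continuous, and accumulates only at KKT points. System (1) gives

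$$\mu s=-\partial_sf,\qquad\mu(1-t^2)=t\,\partial_tf.$$

Thus $\mu(1-\|x\|^2)=x^T\nabla f(x)\ge0$, so $|s|\le1$. Since $t(\mu)$ is positive and tends to zero, it takes the value $4^{1-k}$ for every large $k$, at parameters tending to zero. At such a point, the argument of $\chi$ is at most $0$ for $j<k$ and at least $1$ for $j\ge k$. Therefore

$$(-1)^ks=(1-t^2)\,\frac{\sum_{j\ge k}(-1)^{j-k}\omega_j}{4\sum_{j\ge k}4^{j-k}\omega_j}\ \ge\ \frac7{64}(1-t^2).$$

Hence $s(\mu)$ does not converge.

It remains to verify the error bound in case (b). Let $w=(s,t,y)$ be near an accumulation point, so that $|s|<2$. If $t\le0$, then $\partial_tf=0$. If $t>0$, choose $j$ with $5\le4^jt<20$. Then

$$\partial_tf\ge4^j\omega_j\ge(t/20)^{l+1}.$$

Since $|\min\{\partial_tf,t\}|\le2r(w)$, we obtain $|t|=O(r(w)^{1/(l+1)})$ in both cases. Finally, $|y|\le r(w)+O(|t|)$ and $\operatorname{dist}(w,W)\le|t|+|y|$. □

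Part (a) shows that the subsequential convergence in [12, Theorem 3.11] cannot be improved to convergence under the hypotheses of that theorem.

**5.4 Example.** Monotonicity cannot be omitted either. The map

$$F(s,t):=\Big(-ts+e^{-1/t^2}\big(s-\sin(1/t)\big),\ 1-t^2\Big)$$

is $C^\infty$ when extended by continuity to $t=0$. All points $(s,0,1)$ are strictly complementary KKT points. Near them, $|t|+|y-1|=O(r(w))$, so an error bound holds with exponent one. Nevertheless, (1) with $\varepsilon=\mu$ has the bounded solution curve

$$x(\mu)=(\sin(1/\mu),\mu),\qquad y(\mu)=1,$$

which does not converge.

## 6 Final Remarks

Under Assumption 2.1, nonunique solutions, dependent constraint gradients and lack of strict complementarity do not by themselves prevent the path from having a smooth endpoint in a root of $\mu$. The only possible obstruction is a nontangent ray along which the residual vanishes to infinite order. In its absence, extrapolation and single Newton steps converge superlinearly, however small the exponent of the error bound may be.

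Theorem 5.2 is an asymptotic statement in exact arithmetic. Its exponents were chosen to keep the proof short, the order $\sigma$ is close to one, and we give no bound on the work done before the last run. We make no claim about the practical performance of Algorithm 5.1 in this form.

Two questions remain open. Proposition 5.3(b) shows that $C^l$ data do not ensure convergence when the error bound has exponent $1/(l+1)$, and we do not know the exact smoothness required for a given exponent. It would also be of interest to extend Theorem 4.1 to semidefinite constraints, since our proofs use the polyhedrality of $C$.
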